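# Advance Notice and Minimum Fleet Size in Vehicle Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical vehicle-scheduling algorithms need the whole timetable. This paper determines how much of it has to be known when vehicles are identical, each trip is announced a time $L$ before its fixed start, and no trip may be late or refused. If travel times are metric and all locations lie within $R$ of a single depot, notice $2R$ suffices to attain exactly the minimum fleet on every timetable. For $R\le L<2R$, the best worst-case factor is 2. The main result concerns Poisson timetables of rate $\lambda\to\infty$ in a Euclidean square. The trip distribution is known, durations are bounded above and away from zero, and origins and destinations have the same positive Lipschitz density. We prove that the minimum fleet is $\lambda\tau+(\Gamma+o(1))\lambda^{2/3}$, where $\tau$ is the mean duration and $\Gamma>0$ is a constant. A dispatcher can attain this value with high probability if and only if $L$ is of larger order than $\lambda^{-1/3}\log\lambda$. For all $L\ge(\log\lambda/\lambda)^{1/3}$, the number of vehicles needed beyond $\lambda\tau$ has order $\lambda^{2/3}+\sqrt{\lambda\log\lambda/L}$.

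---

In the single-depot vehicle-scheduling problem (SDVSP), identical vehicles have to perform trips whose locations and times are fixed. Between trips a vehicle may wait, travel empty, or return to the depot. If all trips are known, the minimum fleet is found by bipartite matching. We consider the case in which a trip becomes known only a time $L$ before it starts, and ask how many additional vehicles this costs.

Freling et al. (2001) study the SDVSP with a known timetable. They prove that if the operating cost is the time spent away from the depot, minimizing this cost also minimizes the fleet. Thus a global objective is controlled by a cost that is local in time, which is the starting point of our work.

We briefly discuss the other relevant literature. Huisman et al. (2004) and Vazifeh et al. (2018) study dynamic scheduling computationally. Jaillet and Wagner (2006) bound the value of notice in routing problems without fixed starting times. Kierstead (1981) colors perfect graphs with one spare color, using a lookahead that grows with the number of colors. For random demand, Besbes et al. (2022) obtain a safety fleet of order $\lambda^{2/3}$ in a queueing model of ride hailing. Kanoria (2021, 2026) determines the optimal order of the pick-up distance in dynamic spatial matching. In these models customers wait for their vehicles, and the comparison with full foresight, where it is made, is up to constant or logarithmic factors. Bray (2026) finds a critical lookahead in a loss system without travel times. To our knowledge, neither a second-order constant for the minimum fleet nor the notice needed to attain it has been established.

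In §1 we formulate the models and state the main result. In §2 we strengthen the proposition of Freling et al.: one schedule minimizes the number of vehicles on the road at all times simultaneously, and it can be computed with notice $2R$. In §3 we construct the constant that governs random timetables. In §4 we prove the main result. The policy given there runs the exact algorithm of §2 in many small zones. A separate argument shows that no policy can do with notice of a smaller order.

Several ingredients are classical. Simultaneous optimality is familiar from dynamic flows (Minieka 1973), and our lower bounds are a metric form of deficit functions (Gertsbach and Gurevich 1977). The exponent $2/3$ occurs for three-dimensional dominance matching in Karp et al. (1984). We also use tiling in the manner of Beardwood et al. (1959), dyadic balancing as in Ajtai et al. (1984) and Kanoria (2021), and the Lorentz invariance of Poisson points (Bombelli et al. 1987).

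## 1. Mathematical Formulations

### 1.1. Schedules and Policies

Locations are points of a metric space, with travel time $trav(x,y)$ as the distance. An *event* is a pair of a location and a time. Event $(x,t)$ *precedes* $(y,u)$ if $t+trav(x,y)\le u$. Trip $i$ has a *start* $(b_i,bt_i)$ and an *end* $(e_i,et_i)$, with $bt_i<et_i$.

A *schedule* is a matching of ends to starts that they precede. Each unmatched start opens the work of one vehicle. The minimum number of vehicles is denoted by $k^*$.

With *notice* $L$, all data of trip $i$ are announced at time $bt_i-L$. A *policy* assigns trips to vehicles and moves free vehicles at speed at most one. Its decisions may depend only on the trips announced so far and on its own random choices. Vehicles may leave the depot as early as desired. A policy *succeeds* if it performs every trip on time.

A *front* is a real function $f$ on the locations with $|f(x)-f(y)|\le trav(x,y)$. Event $(x,t)$ is *below* $f$ if $t\le f(x)$. Let $\mathrm{def}(f)$ be the number of starts below $f$ minus the number of ends below $f$. An event that precedes an event below $f$ is itself below $f$. Hence
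$$k^*\ge \mathrm{def}(f)\qquad\text{for every front } f. \tag{1}$$

### 1.2. Block Formulation

Let $I$ be a finite set of ends and $J$ a finite set of starts. For later use, we do not require that they belong to the same trips. Each end has a label $r_i$ and each start has a label $l_j$. Unless stated otherwise, these are the arrival and departure times at the depot $d$:
$$r_i=et_i+trav(e_i,d),\qquad l_j=bt_j-trav(d,b_j).$$

A pair $(i,j)$ is a *short arc* if end $i$ precedes start $j$ and $r_i>l_j$. These are the arcs $E^s$ of Freling et al. A *linking* $M$ is a matching of short arcs. An unlinked start is served from the depot, and the vehicle of an unlinked end returns to the depot. The net number of vehicles drawn from the depot by time $t$ is
$$D_M(t)=|\{j\text{ unlinked}: l_j\le t\}|-|\{i\text{ unlinked}: r_i\le t\}|.$$

Let $I_t=\{i:r_i>t\}$ and $J_t=\{j:l_j\le t\}$, and let $G_t$ be the graph of short arcs between $I_t$ and $J_t$. Since $l_j<r_i$ on each short arc,
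$$|M\cap G_t|=|\{j\text{ linked}: l_j\le t\}|-|\{i\text{ linked}: r_i\le t\}|, \tag{2}$$
and therefore
$$D_M(t)=|J_t|-|I\setminus I_t|-|M\cap G_t|. \tag{3}$$

If $I$ and $J$ come from one timetable, a linking partitions the trips into sequences called *blocks*. A block with first trip $j$ and last trip $i$ has the interval $[l_j,r_i)$, and $D_M(t)$ counts the intervals that contain $t$. If $M'$ consists of the short arcs of a schedule with $k$ vehicles, then, for any choice of labels,
$$D_{M'}(t)\le k\qquad\text{for all }t. \tag{4}$$
Indeed, every other arc $(i,j)$ of the schedule has $r_i\le l_j$, so its contribution to $D_{M'}(t)$ is at most zero.

### 1.3. Random Timetables

In the *random model*, the locations form the unit square and travel times are Euclidean. Trips start according to a Poisson process of rate $\lambda$ on $[0,T]$. Each trip independently draws its origin, destination, and duration from a fixed joint distribution. We make the following assumptions:

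1. Origins and destinations have the same density $p$, which is positive and Lipschitz on the closed square.
2. Durations have mean $\tau$ and lie in $[\tau_{\min},\tau_{\max}]$, where $0<\tau_{\min}\le\tau_{\max}<T$.

The three attributes of a trip may otherwise depend on each other arbitrarily. A policy knows $\lambda$, $T$, and the distribution. We let $\lambda\to\infty$ with $T$ fixed, and allow $L$ to depend on $\lambda$. *With high probability* means with probability tending to one.

**THEOREM 1.** *There is an absolute constant $\gamma\in(0,\infty)$ with the following property. In the random model, put*
$$\Gamma=\gamma\int p(x)^{2/3}\,dx,\qquad \zeta=\frac{\log\lambda}{L\lambda^{1/3}}.$$
*Then there are constants $c,C>0$, independent of $\lambda$ and $L$, such that:*

(a) *$(k^*-\lambda\tau)/\lambda^{2/3}\to\Gamma$ in probability.*

(b) *If $L\ge(\log\lambda/\lambda)^{1/3}$, some policy with $\lambda\tau+(\Gamma+C\sqrt\zeta+o(1))\lambda^{2/3}$ vehicles succeeds with high probability.*

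(c) *If $L\ge(\log\lambda/\lambda)^{1/3}$ and $\varepsilon>0$ is fixed, every policy with at most $\lambda\tau+(\Gamma+c\min\{\zeta,\sqrt\zeta\}-\varepsilon)\lambda^{2/3}$ vehicles fails with high probability.*

(d) *For arbitrary $L=L(\lambda)>0$, some policy with $\lambda\tau+(\Gamma+o(1))\lambda^{2/3}$ vehicles succeeds with high probability if and only if $\zeta\to0$.*

## 2. A Sweep Algorithm for Arbitrary Timetables

### 2.1. The Algorithm

Number the starts so that $l_1\le l_2\le\cdots$. Let $G_t^j$ be the restriction of $G_t$ to starts $1,\dots,j$.

**Algorithm Sweep.** Begin with $M=\emptyset$, and perform the following iteration for $j=1,2,\dots$.

*Step 1.* Find all unlinked ends that can be reached from start $j$ by an $M$-alternating path in $G^j_{l_j}$.

*Step 2.* If there are none, leave $j$ unlinked. Otherwise, augment $M$ along a path to such an end with the largest label.

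An augmentation keeps all linked starts and ends linked. Whether start $j$ is linked is therefore settled in iteration $j$.

### 2.2. Validity of the Algorithm

**PROPOSITION 2.** *For arbitrary labels, the linking $M$ found by Algorithm Sweep satisfies $D_M(t)\le D_{M'}(t)$ for all linkings $M'$ and all $t$.*

**PROOF.** By (3), it suffices to show that after iteration $j$, the set $M\cap G_t$ is a maximum matching of $G_t^j$ for every $t$. We use induction on $j$ and distinguish two cases.

1. Let $t<l_j$. Then $G_t^j=G_t^{j-1}$. A start or end that becomes linked in iteration $j$ has a label larger than $t$. By (2), $|M\cap G_t|$ does not change.

2. Let $t\ge l_j$. All of the starts $1,\dots,j$ lie in $J_t$. Thus $|M\cap G_t|$ is the number of linked ends in $I_t$, which does not decrease. The matching number of $G_t^j$ exceeds that of $G_t^{j-1}$ by at most one. Suppose that it does exceed it. Before the iteration, $G_t^j$ then contains an augmenting path for $M\cap G_t$. By induction this path begins at $j$. Its last node $i\in I_t$ is unlinked in $M$, since any arc of $M$ at $i$ would lie in $G_t$. The path is contained in $G^j_{l_j}$, so Step 1 finds $i$. Step 2 links a new end with label at least $r_i>t$, and $|M\cap G_t|$ increases by one. □

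The following dual bound is needed in §4.

**LEMMA 3.** *With the depot labels, let $M$ be the result of Algorithm Sweep. For every $t$ there is a front $f$ with $f(d)=t$ and $D_M(t)\le\mathrm{def}(f)$, where the deficit counts the events of $I$ and $J$.*

**PROOF.** Since $M\cap G_t$ is a maximum matching, König's theorem gives a set $J'\subseteq J_t$, with neighbor set $I'\subseteq I_t$, such that $|J_t|-|M\cap G_t|=|J'|-|I'|$. Put
$$f(x)=\max\Big\{t-trav(x,d),\ \max_{j\in J'}\big(bt_j-trav(x,b_j)\big)\Big\}.$$
This is a front, and $f(d)=t$ because $l_j\le t$ on $J'$. All starts in $J'$ are below $f$. The ends below $f$ are exactly those in $I'\cup(I\setminus I_t)$. Now apply (3). □

### 2.3. The Required Notice

**LEMMA 4.** *Suppose that $r_i\le et_i+R_1$ and $l_j\ge bt_j-R_2$ for all $i$ and $j$, with $R_1,R_2\ge0$. If all events are known $R_1+R_2$ in advance, iteration $j$ can be performed at time $l_j-R_1$. No iteration at or after time $et_i$ changes the link, or the absence of a link, at end $i$.*

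**PROOF.** Starts with label at most $l_j$ occur by time $l_j+R_2$, and so do the ends that precede them. These are the only events that iteration $j$ uses, and they are known at time $l_j-R_1$. The iteration affects only ends with $r_i>l_j$. For these, $et_i>l_j-R_1$. □

Thus a vehicle that finishes a trip already knows its final destination, which is either a successor trip or the depot.

**THEOREM 5.** *Suppose that all locations lie within travel time $R$ of the depot.*

(a) *If $L\ge2R$, a deterministic polynomial-time policy succeeds on every timetable with exactly $k^*$ vehicles, without knowing $k^*$. It also minimizes the number of blocks in progress at every time, and the total time away from the depot.*

(b) *If $L\ge R$, a deterministic polynomial-time policy succeeds on every timetable with at most $2k^*$ vehicles.*

(c) *Let the locations form the Euclidean disk of radius $R$ around the depot, and let $L<2R$. For every $k$ there is a random timetable with $k^*=k$ on which each policy has probability zero of succeeding with fewer than $2k$ vehicles.*

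**PROOF.** (a) Run Algorithm Sweep with $R_1=R_2=R$. Bring a new vehicle into service only when no used vehicle is at the depot. The fleet is then $\max_tD_M(t)$, which is at most $k^*$ by Proposition 2 and (4). The other claims follow from Proposition 2, since the time away from the depot is $\int D_M(t)\,dt$.

(b) Use the labels $r_i=et_i$ and $l_j=bt_j-R$, with $R_1=0$ and $R_2=R$. Again $D_M(t)\le k^*$ for all $t$. The vehicle of a block with interval $[l,r)$ leaves the depot at time $l$ and is back by time $r+R$. Since $r-l>R$, it can be away at time $t$ only if $[l,r)$ contains $t$ or $t-R$. Hence at most $2k^*$ vehicles are away at once.

(c) Fix $u\in(L,2R)$ and a boundary point $x$. Let $k$ identical trips end at $(x,0)$. Let $k$ identical trips start at $(y,u)$, where $y$ is uniform on the arc of points of the disk at distance $u$ from $x$. Then $k^*=k$.

With fewer than $2k$ vehicles, some vehicle performs a trip of each group. It must drive straight from $x$ to $y$ at full speed, beginning at time 0. The motion of the $k$ candidate vehicles before time $u-L>0$ is independent of $y$. The probability that one of them has the correct direction is zero. □

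Proposition 2 contains the proposition of Freling et al. A linking that minimizes $\int D_M$ must attain the pointwise minimum of these step functions, and hence it minimizes $\max D_M$.

## 3. The Fleet Constant

In this section, starts and ends are independent Poisson processes of intensity one in $\mathbb R^2\times\mathbb R$. From now on $C$ denotes a constant whose value may change between occurrences.

We use the following consequence of Wu (2000, Proposition 3.1). Let $X$ be an integrable function of a Poisson process with intensity measure $\nu$. Suppose that adding a point $z$ changes $X$ by at most $\psi(z)$ in absolute value, where $\psi\le B$ and $\int\psi^2d\nu\le\sigma^2$. Then
$$P(|X-EX|>u)\le2\exp\Big(-\frac{u^2}{2\sigma^2+2Bu}\Big). \tag{5}$$
For $N$ such variables, a union bound and integration give
$$E\max|X-EX|\le C\big(\sigma\sqrt{\log 2N}+B\log 2N\big). \tag{6}$$

### 3.1. Fronts with Zero Boundary Values

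Let $Q$ be a square of side $a$. For a function $f$ on $Q$, let $Z_Q(f)$ be the number of starts minus the number of ends in $\{x\in Q,\ 0<t\le f(x)\}$, less the same difference in $\{x\in Q,\ f(x)<t\le0\}$. This is the change in deficit when the zero function is replaced by $f$ on $Q$. For a deterministic $f$, its mean is zero. Define
$$F_0(a)=\max\{Z_Q(f): f\text{ a front on }Q,\ f=0\text{ on }\partial Q\},$$
$$F(a)=\max\{Z_Q(f): f\text{ a front on }Q,\ |f|\le2a\},$$
and let $\mu_0(a)$ and $\mu(a)$ be their means. By scaling, the means at intensity $\rho$ are $\mu_0(\rho^{1/3}a)$ and $\mu(\rho^{1/3}a)$.

**LEMMA 6.** *The ratio $\mu_0(a)/a^2$ converges, as $a\to\infty$, to its supremum $\gamma$. Moreover, $0<\gamma<\infty$.*

**PROOF.** Fronts with zero boundary values on nonoverlapping squares combine into one front, taken to be zero elsewhere. Thus $\mu_0(a')\ge\lfloor a'/a\rfloor^2\mu_0(a)$, which proves convergence to the supremum. Since $F_0(1)$ is nonnegative and is positive with positive probability, $\gamma>0$.

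It remains to show that $\mu_0(a)\le Ca^2$ for $a\ge1$. For $q=0,\dots,\lceil\log_2a\rceil$, the admissible fronts have a $2^q$-net in the supremum norm with at most $\exp(Ca^24^{-q})$ members (Kolmogorov and Tikhomirov 1961). At the last level we take only the zero function. Let $f_q$ be a member of net $q$ nearest to $f$.

For a fixed pair of net members within distance $3\cdot2^q$, the difference of their $Z_Q$ values has mean zero and satisfies (5) with $B=1$ and $\sigma^2=Ca^22^q$. By (6),
$$E\max_f|Z_Q(f_q)-Z_Q(f_{q+1})|\le Ca^22^{-q/2}.$$
Furthermore, $Z_Q(f)-Z_Q(f_0)$ is at most the number of events within one time unit of the graph of $f_0$. For a fixed net member this number has mean $4a^2$. By (6), its expected maximum over the net is at most $Ca^2$. Adding these bounds completes the proof. □

### 3.2. Fronts with Free Boundary Values

Lower bounds on the fleet involve $\mu_0$, whereas Lemma 3 leads to $\mu$. We next show that the two agree asymptotically. This is the reason why a division into zones costs almost nothing.

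**PROPOSITION 7.** *$\mu(a)/a^2\to\gamma$ as $a\to\infty$.*

**PROOF.** Since $\mu\ge\mu_0$, only an upper bound is needed. Fix $\eta\in(0,1)$ and put $K=1+\eta$. For a deterministic front $g$ on $Q$ with $|g|\le2a$, let $F_g$ be the maximum of $Z_Q(f)$ over the $K$-Lipschitz functions that equal $g$ on $\partial Q$. The proof consists of three steps.

1. *We show that $EF_g\le\gamma K^{2/3}a^2$.* Dividing all times by $K$ turns $K$-Lipschitz functions into fronts and multiplies the intensity by $K$. By Lemma 6, the expected maximum of $Z$ over $K$-Lipschitz functions with zero boundary values on any square is therefore at most $\gamma K^{2/3}$ times its area.

   Consider an $(m+4)\times(m+4)$ array of copies of $Q$. Extend $g$ to it by repeated reflection in the sides of the tiles. On each of the central $m^2$ tiles, replace $g$ by a best $K$-Lipschitz function with the same boundary values. On the remaining collar, truncate $g$ so that its absolute value is at most the distance to the outer boundary.

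   The collar has width $2a$, so the pieces agree where they meet. The result is $K$-Lipschitz and has zero boundary values. Each central tile contributes $EF_g$ in expectation, and the collar contributes zero. Hence $m^2EF_g\le\gamma K^{2/3}(m+4)^2a^2$. Let $m\to\infty$.

2. *We reduce to few boundary conditions.* Put $w=a^{1/4}$. There is a set $\mathcal G$ of at most $\exp(Ca/w)$ fronts, each bounded by $2a$, such that every front $f$ with $|f|\le2a$ is within $w$ of some $g\in\mathcal G$ on $\partial Q$. To obtain it, record the values of $f$ at spacing $w/4$ along the boundary, rounded to multiples of $w/4$. The first entry has $O(a/w)$ possibilities and each further entry has $O(1)$. Choose one representative for each record.

   Given $f$ and its representative $g$, put
   $$g^+(x)=\min_{y\in\partial Q}\big(g(y)+K|x-y|\big),\qquad g^-(x)=\max_{y\in\partial Q}\big(g(y)-K|x-y|\big),$$
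   and $f'=\max\{g^-,\min\{f,g^+\}\}$. Then $f'$ is $K$-Lipschitz and equals $g$ on $\partial Q$. It lies between $f$ and $g$, because $g^-\le g\le g^+$.

   We have $|f(x)-g(y)|\le w+|x-y|$ for $y\in\partial Q$. Thus $f'=f$ at distance at least $w/\eta$ from the boundary. At smaller distances, $|f-g|\le3w/\eta$. The region between $f$ and $f'$ is therefore contained in
   $$\{(x,t):x\in Q,\ \mathrm{dist}(x,\partial Q)\le w/\eta,\ |t-g(x)|\le3w/\eta\}.$$
   Let $N_g$ count the events in this set. Then $EN_g\le Caw^2/\eta^2=o(a^2)$, and
   $$F(a)\le\max_{g\in\mathcal G}(F_g+N_g).$$

3. *We bound the maximum.* For large $a$, the variable $F_g+N_g$ depends only on the events in $Q\times[-3a,3a]$. One added event changes it by at most 2. By (6) and the first two steps,
   $$\mu(a)\le\gamma K^{2/3}a^2+o(a^2)+C\big(\sqrt{a^3\cdot a/w}+a/w\big)=\big(\gamma K^{2/3}+o(1)\big)a^2.$$
   Let $\eta\to0$. □

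## 4. Application to Random Timetables

We now prove Theorem 1. Multiply all lengths and times by $\Lambda=\lambda^{1/3}$. The region becomes a square of side $\Lambda$, and the notice becomes $\omega=L\Lambda$, so that $\zeta=\log\lambda/\omega$.

It is convenient to extend the trip process to all real starting times. In this *stationary timetable*, the starts form a Poisson process of intensity $\rho(x)=p(x/\Lambda)$, and so do the ends. Between times $\tau_{\max}\Lambda$ and $T\Lambda$, its events are those of the actual timetable. Within a time window shorter than $\tau_{\min}\Lambda$, starts and ends come from disjoint sets of trips and are therefore independent.

For a square $Q$ of side $a\le\log^3\lambda$, let $\rho_Q$ be the intensity at its center. Over $Q$, during a time window of length $O(a)$, we can couple the events with two independent Poisson processes of constant intensity $\rho_Q$. Since $p$ is Lipschitz, the expected number of discrepant events is $O(a^4/\Lambda)=o(1)$. We call this the *local coupling*. For a maximal grid of such squares in the region, Riemann summation gives
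$$\sum_Q\gamma\rho_Q^{2/3}a^2=(\Gamma+o(1))\Lambda^2. \tag{7}$$

Finally, put $t_*=(\tau_{\max}+T)\Lambda/2$. The number of trips in progress at $t_*$ is Poisson with mean $\lambda\tau$. With high probability it differs from its mean by at most $\lambda^{3/5}=o(\Lambda^2)$.

### 4.1. A Lower Bound for a Known Timetable

Fix a large $a$ and take a maximal grid of squares of side $a$. On each square, add to the constant function $t_*$ a best front with zero boundary values. The deficit of the resulting front is the number of trips in progress at $t_*$ plus the gains on the squares.

These gains are independent and have bounded variances. By the local coupling, their means are $\mu_0(\rho_Q^{1/3}a)+o(1)$. Use (1), Chebyshev's inequality, Lemma 6, and (7), with $a$ sufficiently large. For every $\varepsilon>0$ we obtain
$$k^*\ge\lambda\tau+(\Gamma-\varepsilon)\Lambda^2\qquad\text{with high probability}. \tag{8}$$

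### 4.2. The Zone Algorithm

For part (b) we may assume that $(\log\lambda)^{1/3}\le\omega\le\log^2\lambda$. Any longer notice can be ignored, since $\sqrt\zeta=o(1)$ at the upper limit.

Divide the region into $2^h\times2^h$ square *zones* of side $a\in(\omega/4,\omega/2]$. The center of a zone is its *stand*, which acts as a local depot. Travel between adjacent stands takes time $a$. Put $t_m=ma$ and $\Delta=\sqrt{a^3\log\lambda}$.

Let $X_Q(m)$ be the number of starts minus the number of ends of the stationary timetable in zone $Q$ during $(0,t_m]$. Put $\xi(m)=X(m)-X(m-1)$ for $m\ge1$, and $\xi(m)=0$ otherwise. These imbalances are corrected by transfers between stands, which we define first.

For $q=0,\dots,h$, let $P_q$ be the operator that averages a vector, indexed by zones, over each dyadic group of $2^q\times2^q$ zones. For $q\ge1$, the vector $(P_{q-1}-P_q)\mathbf 1_Q$ is supported on the level-$q$ group of $Q$. It has sum zero and entries of absolute value at most $4^{1-q}$.

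This vector is the net inflow of a flow on the grid edges inside the group, with at most $8\cdot2^{-q}$ on each edge. Indeed, route the deviations from the row means along the rows, and route the row means along the columns. By linear extension we obtain, for every vector $\xi$, a flow $\Phi_q\xi$ with net inflow $(P_{q-1}-P_q)\xi$. We spread the correction at level $q$ over $2^q$ periods:
$$\varphi(m)=\sum_{q=1}^h2^{-q}\sum_{u=m-2^q+1}^m\Phi_q\,\xi(u). \tag{9}$$

**Algorithm Zones.**

*Step 1. Initial stock.* Place $s_Q=\lceil\mu(\rho_Q^{1/3}a)+C_1\Delta\rceil$ vehicles at the stand of each zone $Q$, where $C_1$ is a sufficiently large constant.

*Step 2. Warm start.* Simulate the trips with negative starting times. For each one in progress at time 0, park a vehicle at its destination and release that vehicle at its ending time.

*Step 3. Local scheduling.* In each zone, apply Algorithm Sweep to the starts and ends that occur in the zone during $(0,T\Lambda]$, with the stand as depot.

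*Step 4. Transfers.* At each time $t_m\in(0,T\Lambda]$, send vehicles between adjacent stands according to $\varphi(m)$. To obtain integers, round down the cumulative flow on each oriented edge and send its increments.

Step 3 needs notice $2a\le\omega$, by Lemma 4. Step 4 uses only past events. The policy therefore succeeds provided that no stock at a stand becomes negative.

### 4.3. Validity of the Zone Algorithm

**PROPOSITION 8.** *With high probability, Algorithm Zones succeeds and needs at most $\lambda\tau+(\Gamma+C\sqrt\zeta+o(1))\Lambda^2$ vehicles.*

**PROOF.** We bound the transfers and the local requirements, and then the stocks.

1. *Transfers.* Let $Y(m)$ be $X(m)$ minus the net inflow of $\varphi(1)+\dots+\varphi(m)$. Since $P_0$ is the identity, (9) gives
   $$Y(m)=P_hX(m)+\sum_{q=1}^h\sum_{u=m-2^q+1}^m\Big(1-\frac{m-u+1}{2^q}\Big)(P_{q-1}-P_q)\xi(u).$$
   Each coordinate of $\varphi(m)$ or $Y(m)$ is a linear combination of the numbers $\xi_Q(u)$. Level $q$ contributes at most $8^q$ coefficients, each of size at most $C4^{-q}$. Their Euclidean norm is at most $C2^{-q/2}$. The term $P_hX(m)$ contributes at most $T8^h$ coefficients equal to $4^{-h}$. Hence the whole coefficient vector has norm at most $C$.

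   Starts and ends have the same intensity. Each coordinate is thus a difference of two centered linear Poisson functionals, and both satisfy (5) with $B=C$ and $\sigma^2=Ca^3$. Their independence is not needed. There are $O(\lambda)$ coordinates in all, and $a^3\ge(\log\lambda)/64$. By a union bound, with high probability all coordinates of all $\varphi(m)$ and $Y(m)$ have absolute value at most $C\Delta$.

2. *Local requirements.* Let $F_Q(m)$ be the variable $F(a)$ of §3, evaluated on the stationary timetable in zone $Q$ with time origin $t_m$. Its mean is $\mu(\rho_Q^{1/3}a)+o(1)$, by the local coupling. By (5) and a union bound, with high probability
   $$F_Q(m)\le\mu(\rho_Q^{1/3}a)+C\Delta\qquad\text{for all } Q\text{ and all } 0\le t_m\le T\Lambda.$$

   Let $D_Q(t)$ be the net number of vehicles drawn from the stand in Step 3. For $t_m\le t<t_{m+1}$, take the front of Lemma 3 and truncate it to $[0,T\Lambda]$. Its deficit for the events of Step 3 is unchanged. On $Q$ it stays within $2a$ of $t_m$. Therefore
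   $$D_Q(t)\le X_Q(m)+F_Q(m).$$
   The same truncation gives $D_Q(t)\le F_Q(0)$ for $t<0$.

3. *Stocks.* During $[t_m,t_{m+1})$, only the transfers sent at $t_m$ are under way. Allowing for rounding on at most four edges, the stock at $Q$ is at least
   $$s_Q-D_Q(t)+X_Q(m)-Y_Q(m)-\sum_{e\text{ at }Q}|\varphi_e(m)|-8\ \ge\ s_Q-\mu(\rho_Q^{1/3}a)-C\Delta.$$
   This is nonnegative if $C_1$ is large enough. The stock before time 0 is covered by the bound on $F_Q(0)$. After time $T\Lambda$ no vehicle leaves a stand.

With high probability, Step 2 needs at most $\lambda\tau+\lambda^{3/5}$ vehicles. Since $a\to\infty$, Proposition 7 and (7) give
$$\sum_Qs_Q\le(\Gamma+o(1))\Lambda^2+C(\Lambda/a)^2\Delta\le\big(\Gamma+C\sqrt\zeta+o(1)\big)\Lambda^2.\qquad\square$$

This proves Theorem 1(b). A successful policy yields a schedule, so the choice $\omega=\log^2\lambda$, together with (8), also proves Theorem 1(a).

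### 4.4. Necessity of the Notice

The lower bound uses fronts that rise from the present into the part of the timetable that has not yet been announced. The essential point is that a slope $\theta$ reduces the available gain only by a factor $\sqrt{1-\theta^2}$. The fluctuation that it exposes is proportional to $\theta$.

We shift the time origin to $t_*$. Fix $\theta\in(0,1/2]$ and put $s=\sqrt{1-\theta^2}$. Assume that $\omega\to\infty$ and $\omega=O(\log\lambda)$. Take a maximal grid of squares of side $a=4\omega/\theta$. On each square $Q$, define the pyramid $g(x)=\theta\,\mathrm{dist}(x,\partial Q)$, of height $2\omega$, and the set
$$U_Q=\{(x,t):x\in Q,\ \omega<t\le g(x)-\omega/2\}.$$
Its volume is $\omega^3/(6\theta^2)$. Let $N_Q$ be the number of starts in $U_Q$, and let $n_Q=EN_Q$.

Let $\mathcal H$ be the information consisting of the policy's random choices and all trips except those that start in some $U_Q$. The variables $N_Q$ are Poisson, and they are independent of each other and of $\mathcal H$. The excluded trips are announced after time 0, so the state of all vehicles at time 0 is determined by $\mathcal H$. For large $\lambda$, all ends up to time $3\omega$ are determined by $\mathcal H$ as well.

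**LEMMA 9.** *Fix $\varepsilon>0$. For large $\lambda$, each square has a front $f_Q$, determined by $\mathcal H$, such that $f_Q\ge0$, $f_Q=0$ on $\partial Q$, and $|f_Q-g|\le\omega/2$. With probability $1-o(1)$, uniformly in $Q$,*
$$Z_Q(f_Q)-(N_Q-n_Q)\ge\big(s\gamma\rho_Q^{2/3}-\varepsilon\big)a^2. \tag{10}$$
*The left side of (10) is determined by $\mathcal H$.*

**PROOF.** Consider one of the four faces of the pyramid. In suitable coordinates it lies in the plane $t=\theta x_1$. The linear map
$$x_1'=(x_1-\theta t)/s,\qquad x_2'=x_2,\qquad t'=(t-\theta x_1)/s$$
preserves volume, the form $t^2-|x|^2$, and the precedence relation. The regions below fronts on $\mathbb R^2$ are exactly the closed, nonempty, proper subsets of $\mathbb R^3$ that contain all predecessors of their points. The map and its inverse therefore carry such regions to such regions. The face is mapped to a triangle of area $sa^2/4$ in the plane $t'=0$.

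Tile that plane with squares of a large fixed side $b$. To each tile attach the box consisting of its points with $|t'|\le b$. Keep a tile if the inverse image of its box lies over the interior of the face and after time 0. These inverse images have bounded diameter, so $(1-o(1))sa^2/(4b^2)$ tiles are kept. They lie within bounded distance of the graph of $g$, and hence they avoid $U_Q$ for large $\lambda$.

On each kept tile, choose a best front with zero boundary values for the transformed events. Use zero elsewhere, and transform back. The resulting front agrees with $g$ along the edges of the face. The four modified faces thus form a front $f_Q$ with the stated geometric properties, and it is determined by $\mathcal H$.

Under the local coupling, $Z_Q(f_Q)-Z_Q(g)$ is a sum of $(1-o(1))sa^2/b^2$ independent variables, each with mean $\mu_0(\rho_Q^{1/3}b)$ and bounded variance. Both $Z_Q(g)$ and $N_Q-n_Q$ have mean zero and variance $O(a^3)$. Lemma 6 and Chebyshev's inequality give (10) if $b$ is large enough. Finally, $U_Q$ lies below $f_Q$, so the starts in $U_Q$ cancel on the left side of (10). □

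**PROPOSITION 10.** *There is a constant $c_1>0$, depending only on $p$, such that the following holds under the assumptions of this subsection. For every fixed $\varepsilon>0$, each policy with at most*
$$\lambda\tau+\big(\Gamma\sqrt{1-\theta^2}+c_1\theta\sqrt\zeta-2\varepsilon\big)\Lambda^2$$
*vehicles fails with high probability.*

**PROOF.** Put $\delta=c_1\theta\sqrt\zeta$. It is bounded away from zero, because $\omega=O(\log\lambda)$. We may restrict attention to the event, determined by $\mathcal H$, that the policy has not failed by time 0. Let $V_Q$ be the number of vehicles that are free at time 0 and located in the interior of $Q$.

1. *Success requires $Z_Q(f_Q)\le V_Q$ for all $Q$.* Extend $f_Q$ by zero outside $Q$, and consider a start $(x,t)$ with $0<t\le f_Q(x)$. If its vehicle finished its previous trip after time 0, that end precedes $(x,t)$ and lies in the same region. Otherwise the vehicle has been free since time 0, when it was within distance $t$ of $x$. Now $t\le f_Q(x)\le\mathrm{dist}(x,\partial Q)$, and almost surely $t\ne\mathrm{dist}(x,\partial Q)$. The vehicle is therefore counted in $V_Q$. Distinct starts use distinct ends or distinct free vehicles.

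2. *Many squares have little slack.* The sum of the $V_Q$ is at most the fleet size minus the number of trips in progress. Put
   $$W_Q=V_Q/a^2-\big(s\gamma\rho_Q^{2/3}-\varepsilon\big).$$
   The grid covers all but a fraction $O(a/\Lambda)$ of the region. By (7), with high probability the average of the $W_Q$ is at most $\delta-\varepsilon+o(1)\le\delta$.

   Since $W_Q\ge-C$, a fraction at least $\delta/(C+2\delta)$ of the squares have $W_Q\le2\delta$. By Lemma 9 and Markov's inequality, with high probability (10) fails for only a fraction $o(1)$. Thus $\lambda^{2/3-o(1)}$ squares satisfy both conditions. This set of squares is determined by $\mathcal H$. By the first step, the policy fails if one of them has
   $$N_Q>n_Q+2\delta a^2. \tag{11}$$

3. *One of these squares overflows.* Let $N$ be Poisson with mean $n$, and let $z\ge1$ be an integer. The inequalities $z!\le e\sqrt z\,(z/e)^z$ and $\log(z/n)\le z/n-1$ give
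   $$P(N=z)\ge\frac{1}{e\sqrt z}\exp\Big(-\frac{(z-n)^2}{n}\Big).$$
   Take $z=\lfloor n_Q+2\delta a^2\rfloor+1$, which is at most a power of $\log\lambda$. Since $a^2=16\omega^2/\theta^2$ and $n_Q\ge(\min p)\,\omega^3/(6\theta^2)$,
   $$\frac{(z-n_Q)^2}{n_Q}\le\frac{C_2\delta^2\omega}{\theta^2}=C_2c_1^2\log\lambda,$$
   where $C_2$ depends only on $p$. Choose $c_1$ so that $C_2c_1^2\le1/3$.

   Given $\mathcal H$, the events (11) are independent, and each has probability at least $\lambda^{-1/3-o(1)}$. The probability that none occurs is at most $\exp(-\lambda^{1/3-o(1)})$. □

**PROOF OF THEOREM 1(c) AND (d).** For (c), it suffices to consider subsequences on which $\zeta\to\zeta_0\in[0,\infty]$. If $\zeta_0=0$, the claim follows from (8). Otherwise $\omega=O(\log\lambda)$, while $\omega\ge(\log\lambda)^{1/3}$. Apply Proposition 10 with $\varepsilon/3$ in place of $\varepsilon$, and with $\theta=\min\{1/2,\ c_1\sqrt{\zeta_0}/(2\Gamma)\}$. We have
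$$\Gamma\sqrt{1-\theta^2}+c_1\theta\sqrt\zeta\ \ge\ \Gamma-\Gamma\theta^2+c_1\theta\sqrt\zeta\ \ge\ \Gamma+c\min\{\zeta,\sqrt\zeta\}-o(1),$$
where $c=\min\{c_1/4,\ c_1^2/(4\Gamma)\}$. This proves (c).

For (d), sufficiency follows from (b). If $\zeta$ does not tend to zero, then $\zeta\ge\zeta_0$ along a subsequence, for some constant $\zeta_0>0$. More notice cannot hurt, so we may increase $L$ until $\zeta=\zeta_0$. Part (c), with a small $\varepsilon$, then excludes a fleet of $\lambda\tau+(\Gamma+o(1))\lambda^{2/3}$. □

## 5. Conclusions

We have determined the notice needed for a minimum fleet in two settings. For arbitrary timetables with metric travel times, the time of the longest depot round trip suffices for exact optimality. In a Euclidean disk, any shorter notice can double the fleet. For balanced Poisson timetables in a Euclidean square, the critical notice has order $\lambda^{-1/3}\log\lambda$. Notice of a larger order is as good as the complete timetable, up to and including the constant of the second-order term. Notice of this order or less is not. The two results are connected, because the policy for random timetables relies on the exact algorithm in every zone.

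Several questions remain open. We have proved that $\gamma$ exists, but have not evaluated it. For small fixed $\zeta$, our bounds on the additional fleet, in units of $\lambda^{2/3}$, are proportional to $\zeta$ and $\sqrt\zeta$ and do not match. Theorem 1 also does not cover unequal densities of origins and destinations, for which long empty trips are unavoidable.
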